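\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Sp}{\mathbb S}
\newcommand{\sN}{\mathsf N}
\newcommand{\cK}{\mathcal K_\alpha}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cuF}{\mathscr F_{1,\alpha}}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\tf}{\tilde f}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title{Fluctuations and extremizers of the Wasserstein radius\\ in Gaussian projection pursuit}
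\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Project $n$ independent standard Gaussian points of $\R^d$ onto a line, chosen so that the empirical distribution of the projections is as far as possible from $\sN(0,1)$ in $W_2$ distance. Montanari and Zhou showed that the resulting distance $R_n$ tends to $1/\sqrt\alpha$ when $n/d\to\alpha$. How does $R_n$ fluctuate, and which distributions lie at this distance?

We prove that $\sqrt n\,R_n-\sqrt d$ converges in distribution, for every $\alpha\in(0,\infty)$. The limit is not Gaussian. It is the maximum of an explicit Gaussian process indexed by the feasible distributions that attain the radius. We also identify these distributions: they are the images of $\sN(0,1)$ under the nondecreasing maps $x\mapsto x+f(x)/\sqrt\alpha$ with $\|f'\|\le\|f\|=1$ in Gaussian $L^2$ norm. For the $W_p$ distance with $p<2$, the fluctuations are instead Gaussian.
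\end{abstract}

\tableofcontents

\section{Introduction and main results}

\subsection{The null model and its Wasserstein radius}

Projection pursuit \cite{FT74} scans low-dimensional views of a data set and keeps those that look least Gaussian. To interpret its output, one needs to know what the scan returns on pure noise. Following \cite{DF84,BKN18,MZ22}, let $X\in\R^{n\times d}$ have i.i.d.\ rows $x_1,\dots,x_n\sim\sN(0,I_d)$, and let $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$. Write $\gamma=\sN(0,1)$ and
\[
\hat P_{n,w}=\frac1n\sum_{i=1}^n\delta_{\ip{w}{x_i}},\qquad R_n=\max_{w\in\Sp^{d-1}}W_2(\hat P_{n,w},\gamma).
\]
The feasible set $\cuF$ consists of the laws $P$ such that $\hat P_{n,w_n}$ converges weakly to $P$ in probability, for some unit vectors $w_n$ depending on $X$ and on auxiliary randomness. Montanari and Zhou \cite{MZ22} computed its Wasserstein radius:
\begin{equation}\label{eq:MZ}
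\sup_{P\in\cuF}W_2(P,\gamma)=\frac1{\sqrt\alpha}.
\end{equation}
Their proof shows that $R_n\to1/\sqrt\alpha$ in probability. This law of large numbers does not give the null distribution of $R_n$, which is what a significance test needs. Keeping track of the errors in their argument yields $\sqrt nR_n\le\sqrt d+O_P(\sqrt{\log\log n})$. The diverging term comes from the sampling error of a single fixed direction, for which $\E\,nW_2^2$ has order $\log\log n$ \cite{BL19}.

We sharpen \eqref{eq:MZ} as follows.
\begin{description}
\item[Limit law.] The sequence $\sqrt nR_n-\sqrt d$ converges in distribution, with all moments, to the maximum of a Gaussian process with explicit covariance. In particular, no $\log\log n$ term survives.
\item[Extremal distributions.] We find every $P$ that attains the supremum in \eqref{eq:MZ}. These laws form an infinite-dimensional compact set, which indexes the limit process.
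\item[Other exponents.] For $1\le p<2$, the largest $W_p$ distance equals the norm of the sample mean up to $o_P(n^{-1/2})$, and so it is asymptotically normal.
\end{description}
All results concern one-dimensional projections of Gaussian data, the case in which \cite{MZ22} determines the radius exactly. We do not treat fluctuations for projections of higher dimension.

\subsection{Related work}

The statistic $R_n$ is also known as the max-sliced Wasserstein distance. Bartl and Mendelson \cite{BM22} and Boedihardjo \cite{Boe24} bound such distances for general data, up to constant or logarithmic factors. Limit theorems are available when the dimension is fixed; see \cite{XH22}.

In the proportional regime, the laws reachable by efficient algorithms are studied in \cite{MZ24,HSS26}. The feasibility half of our Theorem~\ref{thm:ext} is already a consequence of \cite[Corollary 3.1]{MZ24}; the new half is the converse. Variational formulas for the free energy of the spherical perceptron with a general potential were obtained recently; see \cite{Ope26} and the discussion in \cite{CM26}. These describe optimization over $w$ at leading order. To our knowledge, the fluctuations of $R_n$ have not been determined before.

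Section~\ref{sec:results} states the results and Section~\ref{sec:ideas} explains the method and its sources. The appendices contain the proofs.

\subsection*{Notations}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for Gaussian $L^2$ norms, $\phi$ and $\Phi$ for the density and distribution function of $\gamma$, and $\bar\Phi=1-\Phi$. Let $(h_k)_{k\ge0}$ be the orthonormal Hermite polynomials, and let $\Pi_K$ project onto the closed span of $\{h_k:k\ge K\}$. For $f=\sum_kf_kh_k\in L^2(\gamma)$, let $F=\sum_kf_kh_{k+1}/\sqrt{k+1}$ be its centered antiderivative, and set
\[
\|f'\|^2=\sum_kkf_k^2,\qquad \|f\|_{-1}=\|F\|,\qquad \psi_{f,\tf}(s)=\sum_kf_k\tf_ks^k,\qquad\psi_f=\psi_{f,f}.
\]
For $z\in\R^n$, let $Q_z$ be the nondecreasing map that pushes $\gamma$ to the empirical distribution of the entries of $z$. Put
\[
b_z=\sqrt n\,(Q_z-\mathrm{id}),\qquad D(z)=\|b_z\|,\qquad f^z=b_z/D(z).
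\]
We call $f^z$ the \emph{profile} of $z$. Thus $\sqrt nR_n=\max_wD(Xw)$. Since $\|b_z-b_y\|$ is the distance between the sorted versions of $z$ and $y$, the map $z\mapsto b_z$ is $1$-Lipschitz. Throughout, $\ell=\log\log n$ and $n$ is large. Constants $c,C>0$ may depend on $\alpha$ and may change between lines.

\section{Fluctuations and extremal distributions}\label{sec:results}

\subsection{The limit law}

Define the compact subset of $L^2(\gamma)$
\[
\cK=\big\{f:\ \|f\|=1,\ \ \|f'\|\le1,\ \ x\mapsto x+f(x)/\sqrt\alpha\ \text{ is nondecreasing}\big\}.
\]
Let $(Z(f))_{f\in\cK}$ be the centered Gaussian process with covariance
\begin{equation}\label{eq:cov}
\E Z(f)Z(\tf)=\max_{q\in[-1,1]}J_{f,\tf}(q),\qquad J_{f,\tf}(q)=\sum_{k\ge0}\frac{f_k\tf_k}{k+1}\,q^{k+1}-\frac{q^2}2.
\end{equation}
Lemma~\ref{lem:process} shows that this process exists and has continuous paths.

\begin{thm}[Limit law of the Wasserstein radius]\label{thm:main}
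For every $\alpha\in(0,\infty)$,
\[
\sqrt n\,R_n-\sqrt d\ \longrightarrow\ M_\alpha:=\max_{f\in\cK}Z(f)
\]
in distribution, and all moments converge.
\end{thm}

\begin{rem}
We have $\Var Z(f)=\|f\|_{-1}^2-1/2\le1/2$. The constant $h_0$ corresponds to the direction of the sample mean, and $Z(h_0)\sim\sN(0,1/2)$. The function $h_1(x)=x$ corresponds to the top singular vector, and $Z(h_1)=0$. Hence $M_\alpha\ge\max(0,Z(h_0))$, so $M_\alpha$ is neither constant nor Gaussian. By Lemma~\ref{lem:process} and the Sudakov--Fernique inequality, $\E M_\alpha\le\sqrt{2/\pi}+(\sum_{k\ge1}1/k(k+1))^{1/2}<1.8$. Gaussian concentration then gives $\P(M_\alpha\ge1.8+u)\le e^{-u^2}$ for all $\alpha$ and $u\ge0$.
\end{rem}

\subsection{Distributions that attain the radius}

Let $P_f$ denote the image of $\gamma$ under $x\mapsto x+f(x)/\sqrt\alpha$.

\begin{thm}[Equality cases]\label{thm:ext}
For every $\alpha\in(0,\infty)$,
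\[
\big\{P\in\cuF:\ W_2(P,\gamma)=1/\sqrt\alpha\big\}=\{P_f:\ f\in\cK\}.
\]
\end{thm}

\begin{rem}
Let $\zeta\sim\gamma$ and suppose $\alpha\,\E(\kappa-\zeta)_+^2=1$. The law of $\max(\kappa,\zeta)$ is then at distance $1/\sqrt\alpha$ from $\gamma$. The condition $\|f'\|\le1$ reads $\Phi(\kappa)\le\E(\kappa-\zeta)_+^2$, which holds exactly when $\kappa\ge0$. So the theorem recovers the distinction between perceptrons with positive and negative margin. The condition is the analogue of the criterion for replica symmetry of spherical spin glasses at zero temperature \cite{CS17}.
\end{rem}

The proof of Theorem~\ref{thm:main} needs a version of this statement for finite $n$. Note that a unit vector $f$ satisfies $\|f'\|\le1$ if and only if $\psi_f(s)\ge s$ on $[0,1]$.

\begin{prop}[Rigidity of near-maximizers]\label{prop:rigid}
With probability tending to one, every unit vector $w$ with $D(Xw)\ge\sqrt d-\ell$ has a profile $f=f^{Xw}$ satisfying
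\begin{equation}\label{eq:rigid}
\psi_f(s)\ge s-\ell^{-2}\qquad\text{for all }s\in[0,1].
\end{equation}
\end{prop}

\subsection{The distances $W_p$ for $p<2$}

\begin{cor}\label{cor:p}
Let $1\le p<2$ and $\bar x=n^{-1}\sum_ix_i$. Then $\max_wW_p(\hat P_{n,w},\gamma)=|\bar x|+o_P(n^{-1/2})$. In particular, $\sqrt n\max_wW_p(\hat P_{n,w},\gamma)-\sqrt d$ converges in distribution to $\sN(0,1/2)$.
\end{cor}

\section{Proof techniques}\label{sec:ideas}

\noindent\textit{Exploring the matrix.} We reveal $X$ along adaptively chosen directions. This is Bolthausen's conditioning technique \cite{Bol14}, written as a nonlinear form of the bidiagonal model \cite{Sil85}. The directions are Hermite polynomials of the vectors already revealed, and they are indexed by rooted trees. Such tree bases are used for iterative algorithms in \cite{MW22,JP24}. One exploration serves all profiles at once. In the comparison model described next, a near-maximizer with profile $f$ has prescribed coordinates in the explored directions. Their squares are the probabilities of a Galton--Watson tree with offspring law $(f_k^2)$. The condition $\|f'\|\le1$ says that this tree is not supercritical.

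\medskip
\noindent\textit{Upper bound.} We apply Gordon's inequality to the unexplored block; Gaussian comparison after conditioning also appears in \cite{Cel24}. Gordon's inequality contains an auxiliary normal variable. We force it to be as large as $t$, as in Stojnic's lifted bounds \cite{Sto13}. The original problem is then controlled by those events of the comparison model whose probability is at least of order $\bar\Phi(t)$.

If the unexplored part of $w$ has norm $r$, its contribution must exceed $r^2t$, and its variance is
\[
r^4+\int_{1-r^2}^1(\psi_f(s)-s)\,ds.
\]
For a supercritical profile and a deep exploration the integral is negative, and the profile is excluded. Running this argument with trees of size polynomial in $\ell$ proves Proposition~\ref{prop:rigid} and removes the $\log\log n$ term. For the remaining profiles the integral is uniformly small, so only the explored part fluctuates.

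\medskip
\noindent\textit{Lower bound.} For a smooth subcritical $f$, we continue the exploration along a fixed-point iteration related to the first stage of the algorithm of \cite{MZ24}. In the explored coordinates this iteration is a contraction at finite $n$. It can therefore be run for $(\log n)^2$ steps without accumulating errors.

\appendix

\section{Trees and the limit process}\label{app:trees}

\subsection{Tree weights}

Number the finite rooted unlabeled trees $1,2,\dots$ in order of nondecreasing size. Deleting the root of tree $j$ leaves $\mu_{jl}$ copies of tree $l$, with $\mu_{jl}=0$ for $l\ge j$. The map $j\mapsto(\mu_{jl})_l$ is a bijection onto the finitely supported sequences of nonnegative integers. Set $k_j=\sum_l\mu_{jl}$ and, for a unit vector $f\in L^2(\gamma)$,
\[
H_j(\xi)=\prod_{l<j}h_{\mu_{jl}}(\xi_l),\qquad
\Gamma_f(\om)_j=f_{k_j}\Big(\frac{k_j!}{\prod_l\mu_{jl}!}\Big)^{1/2}\prod_{l<j}\om_l^{\mu_{jl}}.
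\]
Here and below $\xi$ is a standard Gaussian vector. The $H_j$ are orthonormal and $H_1=1$. For any unit vector $\om$, the addition formula for Hermite polynomials gives
\begin{equation}\label{eq:add}
\E\big[f(\ip\om\xi)H_j(\xi)\big]=\Gamma_f(\om)_j.
\end{equation}
The equations $\theta_j=\Gamma_f(\theta)_j$ define a sequence $\theta(f)$ recursively. By induction, $\theta_j(f)^2$ is the probability that a Galton--Watson tree with offspring law $(f_k^2)$ is isomorphic to tree $j$.

Given $N\ge1$, let $T\le4^N$ be the number of trees with at most $N$ vertices, and put
\[
r(f)=\Big(1-\sum_{j\le T}\theta_j(f)^2\Big)^{1/2},\qquad \om(f)=(\theta_1(f),\dots,\theta_T(f),r(f))\in\Sp^T.
\]
These depend only on $f_0,\dots,f_{N-1}$.

\begin{lem}\label{lem:trees}
Let $\|f\|=1$ and $r=r(f)$.
\begin{itemize}
\item[(a)] The integral $I=\int_{1-r^2}^1(\psi_f(s)-s)\,ds$ is at most $1/N$. If $\psi_f(s_0)\le s_0-\eta$ for some $s_0\in[0,1]$ and $\eta>0$, then $I\le1/N-\eta^2/2$.
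\item[(b)] Suppose $|\om|\le1$ and $|\om_j-\Gamma_f(\om)_j|\le\eps$ for $j\le T$. Then $|(\om_j-\theta_j(f))_{j\le T}|\le(2N)^N\eps$. If also $\om\in\Sp^T$ and $\om_{T+1}\ge0$, then $|\om-\om(f)|\le3(2N)^N\sqrt\eps$. This applies to $\om=\om(\tf)$ with $\eps=\max_{k<N}|f_k-\tf_k|$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $q=1-r^2$. Then $\psi_f(q)-q$ is the probability that the Galton--Watson tree has more than $N$ vertices while the subtree of each child of the root has at most $N$. Take an i.i.d.\ sequence of offspring numbers, and let $A_i$ be this event for the tree whose depth-first encoding starts at position $i$. On $A_i$, positions $i+1,\dots,i+N$ encode proper subtrees of that tree, and these have at most $N$ vertices. So $A_1,\dots,A_{N+1}$ are disjoint and $\psi_f(q)-q\le1/N$. Since $\psi_f(s)-s$ is convex and vanishes at $1$, it is at most $1/N$ on $[q,1]$.

For the second claim, $\psi_f(s)-s\le s_0-\eta-s<0$ on $(s_0-\eta,s_0]$. This interval lies in $[q,1]$, because $\psi_f(s)\ge s$ up to the extinction probability, which is at least $q$. It contributes at most $-\eta^2/2$ to $I$.

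(b) Let $\eps_m$ be the distance between $\om$ and $\theta(f)$ restricted to trees with at most $m$ vertices. The numbers $(k!/\prod_l\mu_l!)^{1/2}\prod_l\om_l^{\mu_l}$, for $\sum_l\mu_l=k$, are orthonormal coordinates of $\om^{\otimes k}$. This tensor is a $k$-Lipschitz function of $\om$ on the unit ball. Hence $\eps_{m+1}\le\sqrt T\eps+N\eps_m$ for $m<N$, and $\eps_N\le(2N)^N\eps$. Finally, $|\om_{T+1}-r|^2\le|\om_{T+1}^2-r^2|\le2\eps_N$.
\end{proof}

\subsection{The Gaussian processes}

For $N\le K\le\infty$, $\|f\|=1$ and $\om=\om(f)$, define centered functions on $\R^{T+1}$ by
\begin{equation}\label{eq:pf}
p_f(\xi)=\sum_{k<K}\frac{f_k}{\sqrt{k+1}}h_{k+1}(\ip\om\xi)-\sum_{l=1}^T\sum_{j=l}^{T+1}\om_l\om_jH_l(\xi)\xi_j,
\qquad \bar p_f=\E[p_f\mid\xi_1,\dots,\xi_T].
\end{equation}
Let $\nu$ be an isonormal process on the centered square-integrable functions of $\xi$, and let $\kappa_j\sim\sN(0,1/2)$ be independent of each other and of $\nu$. Set
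\begin{equation}\label{eq:ZU}
Z^{N,K}(f)=\nu(\bar p_f)+\sum_{j\le T}\om_j^2\kappa_j,\qquad U^{N,K}(f)=\nu(p_f-\bar p_f)+r(f)^2\kappa_{T+1}.
\end{equation}
These two processes are independent.

\begin{lem}\label{lem:process}
\begin{itemize}
\item[(a)] For every unit $f$, $\Var U^{N,K}(f)\le r(f)^4+\int_{1-r(f)^2}^1(\psi_f(s)-s)\,ds$.
\item[(b)] For $f,\tf\in\cK$, $\E(U^{N,K}(f)-U^{N,K}(\tf))^2\le\|f-\tf\|_{-1}^2+(r(f)^2-r(\tf)^2)^2$.
\item[(c)] The process $Z$ exists, is continuous on $\cK$, and satisfies $\E(Z(f)-Z(\tf))^2\le\|f-\tf\|_{-1}^2$. As $K\to\infty$ and then $N\to\infty$, $Z^{N,K}$ converges to $Z$ in distribution in $C(\cK)$.
\end{itemize}
\end{lem}

\begin{proof}
Passing from $K=\infty$ to a finite $K\ge N$ projects $p_f$ and $\bar p_f$ onto polynomials of degree at most $K$. This reduces variances and increments, so we compute with $K=\infty$.

The functions $H_l\xi_j$ with $l\le j$ are orthonormal. Integration by parts and \eqref{eq:add} give $\E[F(\ip\om\xi)H_l\xi_j]=\om_j\om_l$. So the double sum in \eqref{eq:pf} is the projection of $F(\ip\om\xi)$ onto their span; in particular $\|p_f\|\le1$. Put $\pi_j=\om_j(f)\om_j(\tf)$, $q_N=\sum_{j\le T}\pi_j$, $q'=q_N+\pi_{T+1}$ and $J=J_{f,\tf}$. Then
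\[
\E p_fp_{\tf}=\int_0^{q'}\psi_{f,\tf}-\frac12\Big(q'^2+\sum_{j\le T+1}\pi_j^2\Big)+\pi_{T+1}^2,\qquad
\E\bar p_f\bar p_{\tf}=\int_0^{q_N}\psi_{f,\tf}-\frac12\Big(q_N^2+\sum_{j\le T}\pi_j^2\Big).
\]
Thus $Z^{N,\infty}$ has covariance $J(q_N)$, and $Y=Z^{N,\infty}+U^{N,\infty}$ has covariance $J(q')+r(f)^2r(\tf)^2$. Subtracting at $\tf=f$ proves (a).

Now let $f,\tf\in\cK$. Then $|\psi_{f,\tf}'|\le1$, so $J$ is concave on $[-1,1]$. The series $q=\sum_j\theta_j(f)\theta_j(\tf)$ converges absolutely, and the multinomial theorem gives $q=\psi_{f,\tf}(q)$. Hence $q$ maximizes $J$. By Cauchy--Schwarz, $q\le q'\le1$, so $J(q')\ge J(1)$. Since
\begin{equation}\label{eq:J1}
J_{f,f}(1)+J_{\tf,\tf}(1)-2J_{f,\tf}(1)=\|f-\tf\|_{-1}^2,
\end{equation}
the bound in (b) holds for $Y$. By independence it holds for $U^{N,\infty}$.

As $N\to\infty$ we have $J(q_N)\to J(q)$, so \eqref{eq:cov} is a covariance. The function $J_{f,f}$ is maximized at $1$, so \eqref{eq:J1} gives the bound on the increments of $Z$. The function $\bar p_f$ at level $N$ is a conditional expectation of the one at any higher level. Therefore the increments of $Z^{N,\infty}$ increase with $N$ and are dominated by those of $Z$. Finally, $\|\Pi_mf\|_{-1}\le1/m$ on $\cK$. The $\eps$-entropy of $\cK$ in $\|\cdot\|_{-1}$ is thus $O(\eps^{-1}\log(1/\eps))$, and Dudley's bound gives continuity and tightness.
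\end{proof}

\section{A conditional comparison inequality}

\subsection{Exploration}

\begin{lem}\label{lem:explore}
Let $T<\min(n,d)$. Let $g_j\sim\sN(0,I_n)$, chi variables $\chi_j$ with $d-j+1$ degrees of freedom, and a standard Gaussian matrix $X'\in\R^{n\times(d-T)}$ all be independent. Let $a_1,\dots,a_T\in\R^n$ be orthonormal, with $a_j$ a measurable function of $g_1,\dots,g_{j-1}$. Let $\mathsf P_j$ project onto $\{a_1,\dots,a_j\}^\perp$. These variables can be coupled with $X$ so that, for a random orthogonal matrix $O$,
\[
XO=\big[\,\chi_1a_1+\mathsf P_1g_1,\ \dots,\ \chi_Ta_T+\mathsf P_Tg_T,\ \mathsf P_TX'\,\big].
\]
Further steps can be added without changing the joint law of $X$ and $(g_j,\chi_j)_{j\le T}$.
\end{lem}

\begin{proof}
After $j-1$ steps the last block is $\mathsf P_{j-1}X'=a_j(X'^\top a_j)^\top+\mathsf P_jX'$. Given the past, the two terms are independent. Rotate the columns so that $X'^\top a_j$ becomes $\chi_je_1$. This preserves the conditional law of $\mathsf P_jX'$. Complete the latter to a standard Gaussian matrix using fresh noise in the span of $a_1,\dots,a_j$. Call its first column $g_j$ and the rest $X'$.
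\end{proof}

For the rest of this appendix, $N\le\ell^{100}$ and $T$ is as in Appendix~\ref{app:trees}. Note that $T$ and $(CN)^N$ are $n^{o(1)}$. Add one more independent pair $(g_{T+1},\chi_{T+1})$. Let $G=[g_1,\dots,g_{T+1}]$ have rows $\xi^1,\dots,\xi^n$, and write
\[
\nu_n(p)=n^{-1/2}\sum_{i\le n}\big(p(\xi^i)-\E p(\xi)\big).
\]
Obtain $a_1,\dots,a_T$ by applying Gram--Schmidt to the vectors $n^{-1/2}(H_j(\xi^i))_{i\le n}$. Let $\cG$ be the $\sigma$-field generated by $(g_j,\chi_j)_{j\le T}$, and define the $(T+1)\times(T+1)$ matrix
\begin{equation}\label{eq:B}
B_{lj}=(\chi_l-\sqrt d)\one\{l=j\}-\ip{a_l}{g_j}\one\{l\le j,\ l\le T\}.
\end{equation}
For $t\ge0$, call $(\om,z)\in\Sp^T\times\R^n$ \emph{$t$-admissible} if $\om_{T+1}\ge0$ and $\Delta=z-G\om$ satisfies
\begin{equation}\label{eq:adm}
\ip{a_l}\Delta=\sqrt d\,\om_l+(B\om)_l\quad(l\le T),\qquad |\mathsf P_T\Delta|\le\om_{T+1}(\chi_{T+1}-t).
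\end{equation}

\begin{lem}\label{lem:compare}
For every closed $S\subset\R^n$, every $E\in\cG$ and every $t\ge0$,
\[
\bar\Phi(t)\,\P\big(E,\ X\Sp^{d-1}\cap S\ne\emptyset\big)\le\P\big(E,\ \text{some $t$-admissible pair has }z\in S\big).
\]
\end{lem}

\begin{proof}
Condition on $\cG$. Let $S'$ be the closed set of $y\in\operatorname{range}(\mathsf P_T)$ for which
\[
z=\sum_{j\le T}\om_j(\chi_ja_j+\mathsf P_jg_j)+\om_{T+1}y\in S
\]
for some $\om\in\Sp^T$ with $\om_{T+1}\ge0$. If $X\Sp^{d-1}$ meets $S$, then $\mathsf P_TX'\Sp^{d-T-1}$ meets $S'$. Apply Lemma~\ref{lem:gordon} inside $\operatorname{range}(\mathsf P_T)$. If $y\in S'$ and $|y-\mathsf P_Tg_{T+1}|\le\chi_{T+1}-t$, the corresponding pair $(\om,z)$ satisfies \eqref{eq:adm}.
\end{proof}

\subsection{Structure of admissible pairs}

\begin{lem}\label{lem:structure}
There is an event $E_0\in\cG$ with $\P(E_0)\to1$ and the following property. Let $n^{1/10}\le\Lambda=o(\sqrt n)$ and $0\le t\le\Lambda$. On $E_0$, outside an event of probability $e^{-c\Lambda^2}$, we have $\|B\|_{\rm op}+\sup_{\om\in\Sp^T}D(G\om)\le\Lambda$, and every $t$-admissible pair with $D(z)\ge\sqrt d-\Lambda$ satisfies $D(z)\le\sqrt d+3\Lambda$ and
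\begin{align}
D(z)-\sqrt d&\le\ip{f^z}{b_{G\om}}+\om^\top B\om-t\,\om_{T+1}^2+C\Lambda^2/\sqrt n,\label{eq:lin}\\
|\om-\om(f^z)|&\le(CN)^N(\Lambda/\sqrt n)^{1/24}.\label{eq:ident}
\end{align}
\end{lem}

\begin{proof}
\textbf{Step 1: the good event.} Let
\[
\Xi=\|B\|_{\rm op}+\sup_\om D(G\om)+\max_{l\le T}\sup_A|\nu_n(H_l\one_A)|,
\]
where $A$ ranges over the open and closed half-spaces of $\R^{T+1}$ and the whole space. We have $\E\Xi\le n^{o(1)}$. For the first term, the entries of $B$ have bounded second moments. For the second, use Lemma~\ref{lem:schecht}, Lemma~\ref{lem:quant} with $K=0$, and Gaussian concentration of $D$. For the third, the maximal inequality for VC classes gives $\E\sup_A|\nu_n(H_l\one_A)|\le C\sqrt T$ \cite[Theorems 2.6.4 and 2.14.1]{VW96}.

Let $E_0$ be the event that $\E[\Xi\mid\cG]\le n^{1/10}/2$, that $n^{-1}\sum_iH_l(\xi^i)^4\le16^N$ for $l\le T$, and that the triangular matrix of Gram--Schmidt coefficients is within $n^{-2/5}$ of the identity in operator norm. Hypercontractivity gives $\E H_l^4\le9^N$ and $\E H_l^8\le C^N$. So the inequalities of Markov and Chebyshev give $\P(E_0)\to1$.

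Condition on $\cG$ and suppose that $E_0$ holds. The first two terms of $\Xi$ are Lipschitz functions of standard Gaussian vectors, with bounded constants. Each $\sup_A|\nu_n(H_l\one_A)|$ has bounded differences $|H_l(\xi^i)|/\sqrt n$ in the entries of $g_{T+1}$, and their squares sum to at most $2$. Hence $\P(\Xi>\Lambda\mid\cG)\le e^{-c\Lambda^2}$. From now on $\Xi\le\Lambda$, and $\eps=\Lambda/\sqrt n$.

\textbf{Step 2: proof of \eqref{eq:lin}.} Let $v=B\om-t\om_{T+1}e_{T+1}$, so that $|v|\le2\Lambda$. By \eqref{eq:adm},
\[
|\Delta|\le|\sqrt d\,\om+v|\le\sqrt d+\ip\om v+|v|^2/(2\sqrt d).
\]
Also $D(z)=\ip{f^z}{b_z}\le\ip{f^z}{b_{G\om}}+|\Delta|$. This proves \eqref{eq:lin}, as well as $|\Delta|\le\sqrt d+2\Lambda$ and $D(z)\le\sqrt d+3\Lambda$.

\textbf{Step 3: proof of \eqref{eq:ident}.} Write $g=G\om$, and let $z^*$ be $z$ rearranged in the order of $g$. Then $|z^*-g|=\|b_z-b_g\|\ge\sqrt d-2\Lambda$. Consequently
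\[
\ip{z^*-z}g=\tfrac12\big(|\Delta|^2-|z^*-g|^2\big)\le Cn\eps.
\]
For $s\in\R$ let $A_s=\{i:z_i>s\}$ and $A_s^*=\{i:z_i^*>s\}$. Choose $y_s$ with $\{i:g_i>y_s\}\subset A_s^*\subset\{i:g_i\ge y_s\}$, where in this step $g_i$ denotes the $i$th entry of $g$. Since $|A_s|=|A_s^*|$,
\[
\ip{z^*-z}g=\int_\R\sum_{i\in A_s\triangle A_s^*}|g_i-y_s|\,ds.
\]
The half-space bound with $H_1=1$ shows that at most $Cn\sqrt\eps$ indices have $|g_i-y_s|\le\sqrt\eps$. So $\delta_s=|A_s\triangle A_s^*|/n$ satisfies $\int_{-R}^R\delta_s\,ds\le CR\sqrt\eps$ for $R\ge1$.

The same bound shows that at most $2\eps n$ indices have $g_i=y_s$. It also shows that the half-lines $(y_s,\infty)$ and $\{Q_z>s\}$ differ by Gaussian measure at most $\eps$, since the second has measure $|A_s|/n$. Cauchy--Schwarz and the half-space bound for $H_l$ now give
\[
\Big|\frac1n\sum_{i\in A_s}H_l(\xi^i)-\E\big[H_l(\xi)\one\{Q_z(\ip\om\xi)>s\}\big]\Big|\le C(\sqrt{\delta_s}+\sqrt\eps).
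\]
Integrating over $|s|\le R$ compares the two sides of \eqref{eq:layer} below, with $z$ and $Q_z$ clipped to $[-R,R]$, up to an error $CR\eps^{1/4}$. We have $|z|\le\sqrt n+D(z)\le C\sqrt n$. By H\"older's inequality and the fourth moment bounds, clipping changes each side by at most $C2^NR^{-1/2}$. Taking $R=\eps^{-1/6}$ yields
\begin{equation}\label{eq:layer}
\frac1n\sum_iz_iH_l(\xi^i)=\E\big[Q_z(\ip\om\xi)H_l(\xi)\big]+O(2^N\eps^{1/12}).
\end{equation}
The same argument applies with $g$ in place of $z$. Subtract the two identities, and use $\|b_g\|\le\Lambda$, $D(z)=\sqrt d+O(\Lambda)$ and \eq\-\eqref{eq:add}. We obtain
\[
\ip{a_l}\Delta/\sqrt d=\Gamma_{f^z}(\om)_l+O(2^N\eps^{1/12}).
\]
By \eqref{eq:adm} the left side is $\om_l+O(\eps)$. Lemma~\ref{lem:trees}(b) concludes the proof.
\end{proof}

For finite $K$, define $Z_n(f)$ and $U_n(f)$ by \eqref{eq:ZU}, with $\nu_n$ in place of $\nu$ and $\chi_j-\sqrt d$ in place of $\kappa_j$. The process $Z_n$ is $\cG$-measurable, and both processes depend only on $f_0,\dots,f_{K-1}$.

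\begin{lem}\label{lem:expand}
Let $N\le K\le\ell^{100}$ and $0\le t\le\ell^{100}$. On $E_0$, outside an event of probability $n^{-1/2}$, the following hold.
\begin{itemize}
\item[(a)] $|\nu_n(p)|\le e^{NK}\|p\|\log n$ for all polynomials of degree at most $K$, and $\max_j|\chi_j-\sqrt d|\le\log n$.
\item[(b)] Every $t$-admissible pair with $D(z)\ge\sqrt d-\ell$ and profile $f=f^z$ satisfies $D(z)\le\sqrt d+3n^{1/10}$, $|\om-\om(f)|\le n^{-1/70}$, and, with a uniform deterministic error term,
\begin{equation}\label{eq:expand}
D(z)-\sqrt d\le Z_n(f)+U_n(f)-t\,r(f)^2+\ip{\Pi_Kf}{b_{G\om}}+o(1).
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
The space of polynomials in (a) has dimension at most $(T+2)^K\le e^{2NK}=n^{o(1)}$. Apply Lemma~\ref{lem:poly} with $s=\log n$ to an orthonormal basis, and Gaussian concentration to the $\chi_j$.

For (b), use Lemma~\ref{lem:structure} with $\Lambda=n^{1/10}$. We may also assume $\max_i|\xi^i|\le\sqrt{T+1}+\log n$. By Lemma~\ref{lem:taylor}, for $k<K$,
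\[
\ip{h_k}{b_{G\om}}=\nu_n\big(h_{k+1}(\ip\om\cdot)\big)/\sqrt{k+1}+O(n^{-1/4}).
\]
By (a) and the bound on the Gram--Schmidt coefficients, $\ip{a_l}{g_j}=\nu_n(H_l\xi_j)+O(n^{-1/4})$ for $l\le j$. Insert both estimates in \eqref{eq:lin}. Finally replace $\om$ by $\om(f)$ everywhere except in $\ip{\Pi_Kf}{b_{G\om}}$. By (a) this costs $n^{-1/70+o(1)}$, because $\|h_k(\ip\om\cdot)-h_k(\ip{\om'}\cdot)\|\le\sqrt k\,|\om-\om'|$ for unit vectors.
\end{proof}

\section{Proofs for Section~\ref{sec:results}}

\subsection{Proof of Proposition~\ref{prop:rigid}}

Take $N=\lceil4\ell^4\rceil$, $K=N^3$ and $t=N^6$. Call a unit vector $f$ \emph{bad} if $\min_{[0,1]}(\psi_f(s)-s)\le-\ell^{-2}$. By Lemmas~\ref{lem:trees}(a) and \ref{lem:process}(a), a bad $f$ satisfies
\begin{equation}\label{eq:badvar}
\Var U^{N,K}(f)\le r(f)^4-1/N\le\sigma(f)^2,\qquad\sigma(f):=r(f)^2-1/(2N)\in(0,1].
\end{equation}
Choose a set $\mathcal N$ of at most $e^{2N^8}$ bad functions whose first $K$ coefficients form an $e^{-N^5}$-net for those of all bad functions. Let
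\[
E=E_0\cap\big\{\max_{\mathcal N}Z_n\le4N^4\big\}\in\cG.
\]
Lemma~\ref{lem:poly} with $s=3N^4$ controls $\nu_n(\bar p_f)$ on $\mathcal N$. Also $\max_{j\le T}(\chi_j-\sqrt d)\le N$ with probability tending to one. So $\P(E)\to1$.

Let $S$ be the closed set of $z$ with $D(z)\ge\sqrt d-\ell$ and $f^z$ bad. By Lemma~\ref{lem:compare}, it is enough to show that the probability that $E$ holds and some $t$-admissible pair has $z\in S$ is $o(\bar\Phi(t))$. The exceptional event of Lemma~\ref{lem:expand} has probability $o(\bar\Phi(t))$, so we discard it.

Given such a pair, take the net point $f^\circ\in\mathcal N$ that approximates $f^z$. By Lemmas~\ref{lem:trees}(b) and \ref{lem:expand}(b), both $\om$ and $\om(f^z)$ are within $e^{-N^5/3}$ of $\om(f^\circ)$. By Lemma~\ref{lem:expand}(a), replacing $f^z$ by $f^\circ$ changes the first three terms on the right of \eqref{eq:expand} by $o(1)$.

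The fourth term is at most $\|\Pi_Kb_{G\om}\|$. For each $f^\circ\in\mathcal N$, apply Lemma~\ref{lem:quant} to $G\om(f^\circ)\sim\sN(0,I_n)$, and Lemma~\ref{lem:schecht} with $\mu=e^{-N^5/3}$, both with $s=t$. Outside an event of probability $Ce^{2N^8-t^2}=o(\bar\Phi(t))$, this term is at most $C\sqrt\ell+Ct/\sqrt K\le CN^{9/2}$. Therefore some $f^\circ\in\mathcal N$ satisfies
\[
U_n(f^\circ)\ge t\,r(f^\circ)^2-CN^{9/2}\ge t\Big(r(f^\circ)^2-\frac1{4N}\Big)\ge\sigma(f^\circ)\,t\Big(1+\frac1{4N}\Big).
\]
By \eqref{eq:badvar} and Lemma~\ref{lem:poly}, this has probability at most $e^{2N^8}(2e^{-t^2/2-N^{11}/4}+1/n)=o(\bar\Phi(t))$.
\qed

\subsection{The upper bound}

\begin{prop}\label{prop:upper}
For every closed $\cC\subset L^2(\gamma)$ that meets $\cK$ and every $x\in\R$,
\[
\limsup_n\P\big(\exists w:\ f^{Xw}\in\cC,\ D(Xw)\ge\sqrt d+x\big)\le\P\Big(\max_{\cC\cap\cK}Z\ge x\Big).
\]
\end{prop}

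\begin{proof}
Fix $\eps\in(0,1)$, $t\ge1$ and integers $K\ge N\ge(4t/\eps)^2$, all independent of $n$. Let $S$ be the set of $z$ such that $D(z)\ge\sqrt d+x$, $f^z\in\cC$, and $f^z$ satisfies \eqref{eq:rigid}. By Proposition~\ref{prop:rigid}, it suffices to bound the probability that $X\Sp^{d-1}$ meets $S$.

\textbf{Step 1: localization.} Take $s=1-\ell^{-2}$ in \eqref{eq:rigid} and use $1-s^k\ge\frac12\min(k\ell^{-2},1)$. This gives
\begin{equation}\label{eq:sob}
\sum_k\min(k,\ell^2)f_k^2\le4.
\end{equation}
Consider any sequence $z=z_n\in S$ with $D(z)\le\sqrt d+3n^{1/10}$. By \eqref{eq:sob}, its profiles are precompact in $L^2(\gamma)$. Each limit $f$ is a unit vector of $\cC$ with $\psi_f(s)\ge s$ on $[0,1]$. Moreover $\mathrm{id}+f/\sqrt\alpha$ is a limit of the nondecreasing maps $Q_z$. Hence $\dist(f^z,\cC\cap\cK)\to0$, uniformly over such $z$.

\textbf{Step 2: high degrees.} By \eqref{eq:sob}, $|\ip{\Pi_Kf^z}{b_g}|\le2\Psi(g)$ for $z\in S$, where
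\[
\Psi(g)^2=\sum_{k\ge K}\frac{\ip{h_k}{b_g}^2}{\min(k,\ell^2)}.
\]
Take $g=g_1\sim\sN(0,I_n)$. By Lemma~\ref{lem:quant}, the terms with $k\ge\ell^2$ contribute at most $D(g)^2/\ell^2=o_P(1)$. By Lemma~\ref{lem:taylor}, the other terms contribute $\sum_{K\le k<\ell^2}\nu_n(h_{k+1}(\xi_1))^2/(k(k+1))+o_P(1)$, and this sum has mean at most $1/K$. The function $\Psi$ is $K^{-1/2}$-Lipschitz. So Lemma~\ref{lem:schecht} with $\mu=2$ gives, for fixed $N$,
\[
\delta_K:=\limsup_n\P\Big(2\sup_{\om\in\Sp^T}\Psi(G\om)>\eps\Big)\longrightarrow0\qquad(K\to\infty).
\]

\textbf{Step 3: the limit in $n$.} The processes $Z_n$ and $U_n$ are linear functions of an asymptotically normal vector of fixed dimension, with coefficients uniformly continuous in $f$. They converge in distribution, in the uniform norm, to $Z^{N,K}$ and $U^{N,K}$. Apply Lemma~\ref{lem:compare} with $E=E_0\cap\{\max_{\cC\cap\cK}Z_n<x-4\eps\}$. By \eqref{eq:expand} and Steps 1 and 2, the $\limsup$ in the statement is at most
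\begin{equation}\label{eq:three}
\P\Big(\max_{\cC\cap\cK}Z^{N,K}\ge x-4\eps\Big)+\frac1{\bar\Phi(t)}\Big[\delta_K+\P\Big(\max_{\cK}\big(U^{N,K}-tr^2\big)\ge2\eps\Big)\Big].
\end{equation}

\textbf{Step 4: the unexplored part.} Let $\zeta_k$ be i.i.d.\ standard normal. By the entropy bound in the proof of Lemma~\ref{lem:process}, we can cover $\cK$ by $m(\eps)$ sets, on each of which the process $\sum_kf_k\zeta_k/\sqrt{k+1}$ has expected supremum at most $\eps/4$. Split each set into at most $5t/\eps$ pieces on which $r^2\in[\rho-\eps/(4t),\rho]$ for some $\rho\in(0,1]$.

On each piece, $\E\sup U^{N,K}\le\eps/2$ by Lemma~\ref{lem:process}(b) and Sudakov--Fernique. By Lemmas~\ref{lem:process}(a) and \ref{lem:trees}(a), the standard deviation there is at most $\sigma:=\rho+\eps/(4t)\le2$. The last event in \eqref{eq:three} forces the supremum over some piece to exceed its mean by $t\sigma+\eps$. By Gaussian concentration, its probability is at most
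\[
m(\eps)\,(5t/\eps)\,e^{-t^2/2-t\eps/2}.
\]
This bound does not depend on $N$ or $K$, and it is $o(\bar\Phi(t))$ as $t\to\infty$. In \eqref{eq:three}, let $K\to\infty$, $N\to\infty$, $t\to\infty$ and $\eps\to0$, in this order, and use Lemma~\ref{lem:process}(c).
\end{proof}

\subsection{The lower bound}

Call $f\in\cK$ \emph{regular} if $f,f',f''$ are bounded, $\|f'\|<1$ and $\inf f'>-\sqrt\alpha$. Regular functions are dense in $\cK$. Indeed, clip $f$ at a high level and apply the Ornstein--Uhlenbeck semigroup for a short time, which makes both inequalities strict. Then add a small constant to restore the unit norm.

\begin{prop}\label{prop:lower}
For every $x\in\R$, $\liminf_n\P(\sqrt nR_n-\sqrt d>x)\ge\P(M_\alpha>x)$. Moreover, $P_f\in\cuF$ for every regular $f$.
\end{prop}

\begin{proof}
Fix $N$ and a regular $f$. In this proof constants may depend on $f$, but not on $N$.

\textbf{Step 1: the iteration.} After the $T$ tree steps, continue the exploration for $m=\lceil(\log n)^2\rceil$ further steps. Form $G$, $B$ and $\nu_n$ from all $T+m$ steps, and pad shorter vectors with zeros. Start from $\om^0=e_1$. Given $\om^s\in\R^{T+s}$, let
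\[
u^s=f(G\om^s)/|f(G\om^s)|,
\]
with $f$ acting entrywise. For $s<m$, choose $a_{T+s+1}$ so that $u^s$ lies in the span of $a_1,\dots,a_{T+s+1}$, and let $\om^{s+1}$ be its vector of coordinates. In degenerate cases make any measurable choice. Each $a_j$ depends only on $g_1,\dots,g_{j-1}$, as Lemma~\ref{lem:explore} requires.

With probability tending to one, the following hold uniformly over unit $\om,\om'\in\R^{T+m}$ and $l\le T$:
\begin{equation}\label{eq:ulln}
\begin{gathered}
n^{-1}|f(G\om)|^2=1+o(1),\qquad n^{-1/2}\ip{a_l}{f(G\om)}=\Gamma_f(\om)_l+o(1),\\
n^{-1}|f(G\om)-f(G\om')|^2\le(\|f'\|^2+o(1))\,|\om-\om'|^2.
\end{gathered}
\end{equation}
The population versions follow from \eqref{eq:add} and from $2\sum_kf_k^2(1-q^k)\le2(1-q)\|f'\|^2$, where $q=\ip\om{\om'}$. Uniformity follows from Bernstein's inequality, after truncating $H_l$, on an $n^{-2}$-net. The logarithm of the size of this net is $O((\log n)^3)$. For the last estimate, write the difference quotient as $\ip v\xi\int_0^1f'(\ip{\om'+s(\om-\om')}\xi)\,ds$ with $|v|=1$, and take the net in $(v,\om,\om')$.

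Fix $\rho\in(\|f'\|,1)$. By \eqref{eq:ulln},
\[
|\om^{s+1}-\om^s|=|u^s-u^{s-1}|\le\rho\,|\om^s-\om^{s-1}|.
\]
Put $\om=\om^m$ and $u=u^m$. Then $|u-\sum_j\om_ja_j|\le2\rho^m$ and $|\om_{T+s}|\le|\om-\om^{s-1}|\le C\rho^s$. By \eqref{eq:ulln} and Lemma~\ref{lem:trees}(b), with probability tending to one $\om$ lies in the deterministic box
\begin{equation}\label{eq:box}
|\om_l-\theta_l(f)|\le o(1)\quad(l\le T),\qquad|\om_{T+s}|\le\beta_s:=\min\big(r(f)+1/N,\,C\rho^s\big)\quad(s\ge1).
\end{equation}
The Galton--Watson tree is subcritical, so $r(f)\to0$ and $\beta:=\sum_s\beta_s\to0$ as $N\to\infty$.

\textbf{Step 2: replacing $\om$ by the center of the box.} Let $\theta^N=(\theta_l(f))_{l\le T}$, and define $V_n(\om)=\nu_n(F(\ip\om\cdot))+\om^\top B\om$. We claim that
\begin{equation}\label{eq:Vbox}
\E\sup_{\om\text{ in \eqref{eq:box}}}|V_n(\om)-V_n(\theta^N)|\le C(\beta+\beta^2)+o(1).
\end{equation}
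Since $F$ is Lipschitz, symmetrization and contraction bound the first part of $V_n$ by a constant times the Gaussian width of the box, which is at most $\beta+o(1)$. For the second part, expand around $\theta^N$. The variables $\ip{a_l}{g_j}$ with $l\le j$ are i.i.d.\ standard normal. So every entry of $B$, $B\theta^N$ and $B^\top\theta^N$ has bounded first moment, and \eqref{eq:Vbox} follows.

\textbf{Step 3: duality.} Let $w=O(\om,0)$ and $\lambda=\sqrt d/|f(G\om)|=(1+o(1))\sqrt{d/n}$. By Lemma~\ref{lem:explore},
\begin{equation}\label{eq:Xw}
Xw=G\om+\sum_l\big(\sqrt d\,\om_l+(B\om)_l\big)a_l=G\om+\lambda f(G\om)+v,
\end{equation}
where $|v|=O_P((\log n)^2)$ and $\ip uv=\om^\top B\om+o_P(1)$. Define $\varphi(y)=\min_x\{\lambda F(x)+(y-x)^2/2\}$. Since $F$ is centered, integrating against an optimal coupling gives $D(z)^2\ge2\sum_i\varphi(z_i)$ for every $z$. Since $1+\lambda f'\ge c$, we have $|\varphi''|\le C$. At $y=x+\lambda f(x)$ we have $\varphi(y)=\lambda F(x)+\lambda^2f(x)^2/2$ and $\varphi'(y)=\lambda f(x)$. Taylor's formula now gives
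\[
D(Xw)^2\ge d+2\lambda\sqrt n\,\nu_n(F(\ip\om\cdot))+2\sqrt d\,\ip uv-C|v|^2.
\]
Both parts of $V_n(\om)$ are $O_P(1)$ by Step 2. Hence $D(Xw)\ge\sqrt d+V_n(\om)-o_P(1)$. Together with \eqref{eq:Vbox}, this shows that for each $\eps>0$,
\begin{equation}\label{eq:low}
\lim_{N\to\infty}\limsup_n\P\big(\sqrt nR_n-\sqrt d<V_n(\theta^N)-\eps\big)=0.
\end{equation}

\textbf{Step 4: conclusion.} The event in \eqref{eq:low} involves only $X$ and the first $T$ steps, and these steps do not depend on $f$. So \eqref{eq:low} holds simultaneously for any finite set of regular functions. By the central limit theorem, the corresponding variables $V_n(\theta^N)$ are jointly asymptotically normal. Their limits can be coupled within $Cr(f)$ of $Z^{N,\infty}(f)$ in $L^2$, because
\[
\big\|F(\ip{\theta^N}\xi)-\E[F(\ip{\om(f)}\xi)\mid\xi_1,\dots,\xi_T]\big\|\le Cr(f).
\]
Let $N\to\infty$ and $\eps\to0$. Then let the finite set increase to a dense subset of $\cK$. The first claim follows from the continuity of $Z$.

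Finally, $D(G\om)=o_P(\sqrt n)$ by Lemmas~\ref{lem:schecht} and \ref{lem:quant}. So \eqref{eq:Xw} shows that $\hat P_{n,w}\to P_f$ in probability.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:p}}

Convergence in distribution follows from Proposition~\ref{prop:lower} and Proposition~\ref{prop:upper} with $\cC=L^2(\gamma)$. The variable $\sqrt nR_n$ is a $1$-Lipschitz function of $X$. Gaussian concentration therefore gives convergence of all moments.

For the corollary, write $Y_n=\sqrt n\max_wW_p(\hat P_{n,w},\gamma)-\sqrt d$, and note that
\[
\sqrt n\,W_p(\hat P_{n,w},\gamma)=D(Xw)\,\|f^{Xw}\|_{L^p}\le D(Xw).
\]
Let $\cC_\delta=\{f:\|f\|_{L^p}\ge1-\delta\}$. Since $\sqrt nR_n/\sqrt d\to1$ in probability, Proposition~\ref{prop:upper} gives
\[
\limsup_n\P(Y_n\ge x)\le\P\Big(\max_{\cC_\delta\cap\cK}Z\ge x\Big)\qquad\text{for every }\delta>0.
\]
A function $f\in\cK$ with $\|f\|_{L^p}=1$ is continuous and has $|f|=1$, so $f=\pm h_0$. By \eqref{eq:cov}, $Z(-h_0)=Z(h_0)\sim\sN(0,1/2)$. By compactness, the right side decreases to $\P(Z(h_0)\ge x)$ as $\delta\to0$.

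Conversely, the choice $w=\bar x/|\bar x|$ gives $Y_n\ge\sqrt n|\bar x|-\sqrt d$, and the right side converges to $\sN(0,1/2)$. Two ordered sequences with the same limit law differ by $o_P(1)$.
\qed

\subsection{Proof of Theorem~\ref{thm:ext}}

If $f\in\cK$, then $W_2(P_f,\gamma)=1/\sqrt\alpha$, since monotone maps are optimal. Feasibility follows from Proposition~\ref{prop:lower}, the density of regular functions, and a diagonal argument.

Conversely, let $P\in\cuF$ attain the radius. Write the monotone map from $\gamma$ to $P$ as $\mathrm{id}+f/\sqrt\alpha$, so that $\|f\|=1$. Suppose that $\|f'\|\in(1,\infty]$. Then $\psi_f(s_0)<s_0$ for some $s_0\in[0,1]$. By Lemmas~\ref{lem:trees}(a) and \ref{lem:process}(a), we can fix $N$ such that
\[
\sigma^2:=\Var U^{N,\infty}(f)<r^4,\qquad r=r(f).
\]

Let $w_n$ realize $P$. Weak convergence implies convergence in measure of the monotone maps. Moreover $D(Xw_n)/\sqrt d\le1+o_P(1)$. Together these give $b_{Xw_n}/\sqrt d\to f$ in $L^2(\gamma)$, in probability. So there is a sequence $\eps_n\to0$, with $\eps_n\ge n^{-1/4}$, such that $X\Sp^{d-1}$ meets
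\[
S=\{z:\|b_z-\sqrt d\,f\|\le\eps_n\sqrt n\}
\]
with probability tending to one. We contradict this using Lemma~\ref{lem:compare} with $t=\sqrt{\eps_nn}$. Note that $\eps_n\sqrt n=o(t)$ and $t=o(\sqrt n)$. We may discard events of probability $O(e^{-t^2})$, and we may include in $E$ any events of $\cG$ whose probability tends to one.

Apply Lemma~\ref{lem:structure} with $\Lambda=Ct$, for a large constant $C$. A $t$-admissible pair with $z\in S$ has $f^z=f+o(1)$ and $\om=\om^\circ+o(1)$, where $\om^\circ=\om(f)$. By \eqref{eq:lin}, and Lemma~\ref{lem:schecht} applied to $g\mapsto\ip f{b_g}$, the existence of such a pair implies
\begin{equation}\label{eq:macro}
\ip f{b_{G\om^\circ}}+\om^{\circ\top}B\om^\circ\ge(r^2-o(1))\,t.
\end{equation}

Fix $\delta>0$. Choose a smooth compactly supported $\tf$ with $\|f-\tf\|\le\delta$, and let $\tilde F$ be its centered antiderivative. Choose a bounded function $\tilde H(\xi_1,\dots,\xi_T)$ within $\delta$ of $\sum_{l\le T}\om_l^\circ H_l$ in $L^2$. We make three substitutions in \eqref{eq:macro}.
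\begin{itemize}
\item By Lemma~\ref{lem:taylor} and $D(G\om^\circ)\le Ct$, replacing $\ip f{b_{G\om^\circ}}$ by $\nu_n(\tilde F(\ip{\om^\circ}\cdot))$ costs at most $C\delta t$.
\item The vectors $\sum_l\om^\circ_la_l$ and $n^{-1/2}(\tilde H(\xi^i))_i$ are $\cG$-measurable, and we include in $E$ that they are within $2\delta$. Exchanging them in the scalar product with $g_{T+1}$ costs at most $C\delta t$, outside probability $O(e^{-t^2})$.
\item The variables $\nu_n(\E[\tilde F(\ip{\om^\circ}\xi)\mid\xi_1,\dots,\xi_T])$ and $\sum_{l,j\le T}\om^\circ_lB_{lj}\om^\circ_j$ are $\cG$-measurable and tight. We include in $E$ that they are at most $\sqrt t$, and drop them.
\end{itemize}
What remains is
\[
\nu_n(p)+r^2(\chi_{T+1}-\sqrt d)\ge(r^2-C\delta)t,\qquad
p=\tilde F(\ip{\om^\circ}\xi)-\E[\tilde F(\ip{\om^\circ}\xi)\mid\xi_1,\dots,\xi_T]-r\tilde H\xi_{T+1}.
\]
The variable $p(\xi)$ is sub-Gaussian and does not depend on $n$. It is within $2\delta$ of $p_f-\bar p_f$ in $L^2$, for $K=\infty$. Since $t=o(\sqrt n)$, Chernoff's bound shows that the last event has probability at most
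\[
\exp\Big(-(1+o(1))\,\frac{t^2}2\Big(\frac{r^2-C\delta}{\sigma+2\delta}\Big)^2\Big).
\]
For small $\delta$ this is $o(\bar\Phi(t))$, which is the desired contradiction. Hence $\|f'\|\le1$ and $f\in\cK$.
\qed

\section{Auxiliary lemmas}

\begin{lem}[Gordon]\label{lem:gordon}
Let $A\in\R^{a\times b}$, $g\in\R^a$ and $g'\in\R^b$ be independent and standard Gaussian. For every closed $S\subset\R^a$ and every $t\ge0$,
\[
\bar\Phi(t)\,\P(A\Sp^{b-1}\cap S\ne\emptyset)\le\P\big(\dist(g,S)\le|g'|-t\big).
\]
\end{lem}

\begin{proof}
By exhaustion we may take $S$ compact. Let $\zeta\sim\sN(0,1)$ be independent of $A$. Gordon's min-max theorem \cite{Gor85} states that, with $u,w$ ranging over unit vectors and $y$ over $S$,
\[
\min_{w,y}\max_u\big\{\ip u{Aw-y}+\zeta\big\}\quad\text{stochastically dominates}\quad\min_{w,y}\max_u\big\{\ip u{g-y}+\ip w{g'}\big\}.
\]
These equal $\dist(A\Sp^{b-1},S)+\zeta$ and $\dist(g,S)-|g'|$, respectively. Compare the probabilities that they are at most $-t$.
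\end{proof}

\begin{lem}[Schechtman \cite{Sch89}]\label{lem:schecht}
Let $G\in\R^{n\times m}$ be standard Gaussian, $\Psi:\R^n\to\R$ be $1$-Lipschitz, $\om^\circ\in\Sp^{m-1}$ and $\mu,s>0$. With probability at least $1-2e^{-s^2}$, every unit $\om$ with $|\om-\om^\circ|\le\mu$ satisfies $|\Psi(G\om)-\Psi(G\om^\circ)|\le C\mu(\sqrt m+s)$.
\end{lem}

\begin{proof}
For unit vectors, $G(\om+\om')$ and $G(\om-\om')$ are independent. Given the first, $\Psi(G\om)-\Psi(G\om')$ is an odd $1$-Lipschitz function of the second. So the increments are sub-Gaussian at scale $|\om-\om'|$. Apply the tail form of Dudley's inequality.
\end{proof}

\begin{lem}\label{lem:quant}
Let $g\sim\sN(0,I_n)$, $0\le K\le\log n$ and $1\le s\le(\log n)^{1/10}$. Then
\[
\P\big(\|\Pi_Kb_g\|>C\sqrt\ell+Cs/\sqrt{K+1}\big)\le Ce^{-s^2}.
\]
\end{lem}

\begin{proof}
Write $Q_g=\Phi^{-1}\circ V\circ\Phi$, where $V$ is the empirical quantile function of $n$ uniform variables with order statistics $V_1\le\dots\le V_n$. Let $k_0=\lceil(\log n)^6\rceil$, and define $L\sim\sqrt{2\log n}$ by $\bar\Phi(L)=k_0/n$.

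\emph{The region $|x|>L$.} Put $\lambda=(\log n)^{1/4}$. By the binomial Chernoff bounds, $|\log(nV_k/k)|\le\lambda/\sqrt k$ for all $k\le k_0$, outside probability $2k_0e^{-c\lambda}\le e^{-s^2}$. For $u\le n^{-1/2}$, the derivative of $\Phi^{-1}(u)$ with respect to $\log u$ is at most $C/\sqrt{\log n}$. Hence
\[
\int_{x<-L}b_g^2\,d\gamma\le\frac{Cn}{\log n}\int_0^{k_0/n}\log^2\frac{V(u)}u\,du\le\frac C{\log n}\sum_{k\le k_0}\frac{\lambda^2}k=o(1).
\]
The right tail is symmetric.

\emph{The region $|x|\le L$.} The strong approximation theorem of \cite{CR78} provides a Brownian bridge $\mathbb B$ such that, with probability $1-O(1/n)$,
\[
\sup_u|\sqrt n(V(u)-u)-\mathbb B(u)|\le C\log n/\sqrt n.
\]
Write $\bar u=\min(u,1-u)$. With probability $1-O(1/n)$ we also have $|\mathbb B(u)|\le\sqrt{\bar u}\log n$ whenever $\bar u\ge1/n$. Thus $|V(u)-u|\le2\sqrt{\bar u/n}\log n=o(\bar u)$ for $\bar u\ge k_0/n$. At $u=\Phi(x)$ we have $|(\Phi^{-1})''(u)|\le1/(\bar u\phi(x))$. Taylor's formula therefore gives
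\[
b_g(x)=\frac{\mathbb B(\Phi(x))}{\phi(x)}+O\Big(\frac{(\log n)^2}{\sqrt n\,\phi(x)}\Big),\qquad|x|\le L.
\]
The error has squared norm $O((\log n)^4/k_0)=o(1)$.

It remains to treat the Gaussian element $b=\one_{[-L,L]}\mathbb B(\Phi)/\phi$. We have $\E\|b\|^2=\int_{-L}^L\Phi\bar\Phi/\phi\le C\ell$, and $\ip fb$ has standard deviation $\|f\one_{[-L,L]}\|_{-1}$. The Hermite recurrence gives $\|x\tf\|^2\le4\sum_k(k+1)\tf_k^2$ for every $\tf$. By duality, $\|f\one_{\{|x|>L\}}\|_{-1}\le2\|f\|/L$. For a unit vector $f=\Pi_Kf$, the standard deviation is thus at most $(K+1)^{-1/2}+2/L\le C/\sqrt{K+1}$. Gaussian concentration for $\|\Pi_Kb\|$ finishes the proof.
\end{proof}

\begin{lem}\label{lem:taylor}
For $y\in\R^n$, let $\mathcal E(f)=|n^{-1/2}\sum_iF(y_i)-\ip f{b_y}|$. Then $\mathcal E(f)\le\|f'\|_\infty D(y)^2/\sqrt n$. If $k\le\ell^{100}$ and $\max_i|y_i|\le\rho:=\exp(2\ell^{100})$, then $\mathcal E(h_k)\le n^{-1/2+o(1)}(1+D(y)^2)$.
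\end{lem}

\begin{proof}
We have $n^{-1}\sum_iF(y_i)=\int(F(Q_y(x))-F(x))\,\gamma(dx)$. By Taylor's formula,
\[
\mathcal E(f)\le n^{-1/2}\int b_y(x)^2\sup_{|x'|\le\max(|x|,\,\max_i|y_i|)}|f'(x')|\,\gamma(dx).
\]
This gives the first bound. For the second, use $|h_k'(x)|\le\sqrt k(1+|x|)^k$. On $|x|\le\rho$ the supremum is $n^{o(1)}$. On $|x|>\rho$ we have $b_y(x)^2\le4nx^2$, and the Gaussian tail makes the integral $o(1)$.
\end{proof}

\begin{lem}\label{lem:poly}
Let $p$ be a polynomial of degree at most $\ell^{100}$. Let $\chi$ be a chi variable with at most $d$ degrees of freedom, independent of $\nu_n$. Suppose $\beta\ge0$, $\sigma>0$ and $\Var p(\xi)+\beta^2/2\le\sigma^2$. Then, for $0\le s\le\log n$,
\[
\P\big(\nu_n(p)+\beta(\chi-\sqrt d)\ge\sigma s\big)\le2e^{-s^2/2}+1/n.
\]
\end{lem}

\begin{proof}
We may assume $\sigma=1$ and $\E p=0$. Hypercontractivity gives $\E p^{40}\le n^{o(1)}$. Replace $p$ by $p\one\{|p|\le n^{1/10}\}$. This changes no summand outside probability $1/n$, and it changes the mean by less than $n^{-3}$. After truncation, $\log\E e^{s\nu_n(p)}\le s^2\Var(p)/2+o(1)$. Also $\chi-\sqrt d\le(\chi^2-\E\chi^2)/(2\sqrt d)$, so $\log\E e^{s\beta(\chi-\sqrt d)}\le s^2\beta^2/4+o(1)$. Markov's inequality gives the claim.
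\end{proof}

\end{document}
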